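\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}

\title{Lower Bounds for Explicit Liftings via Planar Sections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lifting method of Kaibel and Loos derives a linear description of a polytope from an extension and a map that lifts the polytope into it. We ask whether this map can be written as a short formula built from minima, maxima, and arbitrary differentiable operations, and we prove lower bounds that hold for every choice of the extension. For orbisacks with $p$ rows, the least combined size of extension and formula is $p^{\Theta(\log p)}$. For the path set polytopes and the small-cliques polytopes of suitable graphs with $n$ nodes, it is $2^{\Omega(\sqrt{n\log n/\log\log n})}$. Both bounds come from planar sections with many vertices. We show that the largest number of vertices of a planar section of an orbisack is $p^{(1/2+o(1))\log_2 p}$. We also construct parametric closure problems on $n$ nodes with $2^{\Omega(\sqrt{n\log n/\log\log n})}$ breakpoints, which exceeds the bound $2^{\Omega(\sqrt n)}$ obtained from Carstensen's parametric cuts.
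\end{abstract}

\section{Introduction}

An extended formulation represents a polytope as a projection of another polyhedron. Besides its use in optimization, such a representation can help to find the inequalities of the polytope itself. The \emph{lifting method} of Kaibel and Loos~\cite{KL} does this by means of a map $\lambda$ that sends each point $x$ of the polytope to a preimage in the extension. One substitutes $\lambda(x)$ into the constraints of the extension and works out what they require of~$x$.

The method is easiest to apply if $\lambda$ can be written down. In this respect the examples in~\cite{KL} are of three kinds. For matching polytopes the lifting is affine. For orbisacks it is defined by a recursion that takes one minimum per row. For path set polytopes and polytopes of small cliques its existence follows from Hoffman's circulation theorem, and no formula is given. One may ask whether better chosen extensions would allow short formulas in all these cases.

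Affine liftings are easy to rule out, since a polytope with such a lifting has no more facets than its extension. However, counting facets says little once minima and maxima are allowed, because a formula as short as $\sum_{i=1}^n\max\{x_i,0\}$ has $2^n$ linear pieces. Lower bounds on extension complexity do not help either, as orbisacks, path set polytopes, and polytopes of small cliques all have extensions of polynomial size.

In this paper we show that the answer is negative for formulas built from minima, maxima, and differentiable operations. We first prove that a small extension with a short lifting formula forces all planar sections of the tangent cones of the polytope to have few vertices (Section~\ref{sec:explicit}). We then construct graphs with $n$ nodes whose path set and small-cliques polytopes have such sections with $2^{\Omega(\sqrt{n\log n/\log\log n})}$ vertices (Section~\ref{sec:paths}). This rests on a new lower bound for the parametric closure problem. For orbisacks we obtain matching bounds (Section~\ref{sec:orbi}). The recursion from~\cite{KL} can be replaced by a formula of size $p^{O(\log p)}$, or by a recursion of polynomial size and depth $O(\log p)$, and no extension of polynomial size allows an improvement of either $O(\log p)$ term to $o(\log p)$. All logarithms are to base two.

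\section{Explicit Liftings}\label{sec:explicit}

An \emph{extension of size $m\ge1$} of a polyhedron $\PP\subseteq\R^n$ is a polyhedron $\QQ$, described by $m$ inequalities and any number of equations, together with a linear map $\sigma$ such that $\sigma(\QQ)=\PP$. By a \emph{lifting} we mean a map $\lambda$ with
\[
 \lambda(x)\in\QQ\quad\text{and}\quad\sigma(\lambda(x))=x\qquad\text{for all }x\in\PP .
\]
Every map with which the method of~\cite{KL} succeeds has this property.

A \emph{program} for $\lambda$ is a finite list of real quantities, among them the coordinates of $\lambda(x)$. Each quantity is defined in one of two ways.
\begin{itemize}
 \item A \emph{switch} is the minimum or the maximum of some earlier quantities.
 \item A \emph{smooth step} is an arbitrary function of $x$ and some earlier quantities. Whenever the program is run on a point of $\PP$, this function has to be defined near, and differentiable at, the point where it is evaluated.
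\end{itemize}
The earlier quantities used in a step are its \emph{arguments}. The \emph{size} of the program is the total number of arguments of its switches, so smooth steps are free of charge. The \emph{depth} is the largest number of switches in a sequence of quantities each of which is an argument of the next. The program is a \emph{formula} if every quantity is used at most once, either as an argument or as a coordinate of $\lambda(x)$. The coordinates of $x$ may be used any number of times.

A \emph{planar section} of $\PP$ is a set $\Pi=e^{-1}(\PP)$, where $e:\R^2\to\R^n$ is an affine map. We are going to bound the number of vertices of $\Pi$ in terms of a program for $\lambda$. The idea of proving lower bounds from the breakpoints of a parametric problem is due to Mulmuley~\cite{Mul}. Related counts have been used for neural networks by Telgarsky~\cite{Tel} and for monotone formulas by Hrube\v s and Yehudayoff~\cite{HY}.

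Suppose that $\Pi$ has $N\ge3$ vertices. Bend each edge of the convex hull of these vertices slightly outwards, so that the boundary of a strictly convex set arises. Then delete the interior of one bent edge. If $\Pi$ is unbounded, choose the one that does not come from an edge of $\Pi$. The resulting arc $\Gamma$ meets every line in at most two points, and it meets $\Pi$ exactly in the $N$ vertices. We say that a map defined on the plane \emph{has at most $a$ pieces} if $\Gamma$ can be cut into at most $a$ subarcs on each of which the map agrees with an affine map.

\begin{proposition}\label{prop:count}
Let $\lambda$ be a lifting of $\PP$ into an extension of size $m$, defined on all of $\R^n$. If $\lambda\circ e$ has at most $a$ pieces, then $N\le4ma$.
\end{proposition}

\begin{proof}
A point $x\in\R^n$ lies in $\PP$ if and only if $\lambda(x)\in\QQ$ and $\sigma(\lambda(x))=x$. On each subarc, these conditions become $m$ affine inequalities and some affine equations. If one of the equations is nontrivial, the subarc contains at most two points of $\Pi$. Otherwise consider a vertex in the interior of the subarc. As it is isolated in $\Gamma\cap\Pi$, it satisfies a nonconstant one of the $m$ inequalities with equality. Counting the end points as well, we find at most $2m+2\le4m$ vertices on the subarc.
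\end{proof}

\begin{proposition}\label{prop:pieces}
Consider a program on the plane whose smooth steps are affine, with size at most $S\ge1$ and depth $r$. The map it computes has at most $S^{2r}$ pieces. If the program is a formula, the map has at most $S^9$ pieces.
\end{proposition}

\begin{proof}
Suppose that $\Gamma$ has been cut so that all switches of depth less than $i$ are affine on each subarc. Then so are the at most $S$ arguments of the switches of depth $i$. Two distinct affine functions agree in at most two points of $\Gamma$. Hence cutting each subarc into at most $S(S-1)+1\le S^2$ parts makes the switches of depth $i$ affine. This proves the first bound.

In a formula we can move scalar factors towards the leaves, where a negative factor exchanges $\min$ and $\max$. We can also move affine summands into switches. Afterwards each coordinate either is affine or is given by a tree with affine leaves, each of which is an argument of a switch. Since $S\mapsto S^9$ is superadditive, it suffices to show that a tree $f$ of binary operations $+,\min,\max$ with $L$ affine leaves has at most $L^9$ pieces.

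We use induction and the balancing idea of Brent~\cite{Brent}. For $L\ge2$, choose a subtree $g$ with more than $L/3$ and at most $2L/3$ leaves. Then
\[
 f=\min\{f_1,\max\{f_2,g+f_3\}\},
\]
where each $f_j$ is constant (possibly infinite) or a tree with at most $2L/3$ leaves. To see this, start at $g$ with $(f_1,f_2,f_3)=(\infty,-\infty,0)$ and walk to the root. If a subtree $h$ is added, add it to all three entries. If the maximum with $h$ is taken, apply this operation to $f_1$ and $f_2$. If the minimum with $h$ is taken, apply it to $f_1$ only.

By induction, $4(2L/3)^9$ subarcs suffice to make $g$ and the finite $f_j$ affine. On each subarc, the functions $f_1$, $f_2$, $g+f_3$ cross at most six times. Thus $f$ has at most $28\,(2L/3)^9<L^9$ pieces.
\end{proof}

In order to handle arbitrary smooth steps, we pass to the \emph{tangent cone}
\[
 \TT_{\PP}(x^0)=\{y\in\R^n\mid x^0+\delta y\in\PP\text{ for all small }\delta>0\}
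\]
at a point $x^0\in\PP$. A planar section of a tangent cone will be called a \emph{local section} of $\PP$.

By induction along the program, every quantity $u$ has a one-sided derivative
\[
 u'(y)=\lim_{\delta\downarrow0}\frac{u(x^0+\delta y)-u(x^0)}{\delta}\qquad\text{for all }y\in\R^n .
\]
For a smooth step, the chain rule expresses $u'(y)$ as a fixed linear function of $y$ and of the derivatives of the arguments. For a switch, $u'(y)$ is the minimum or maximum of the derivatives of those arguments that attain the value of the switch at $x^0$. Therefore $\lambda'$ is computed by a program with linear smooth steps, whose size and depth are no larger than before. Formulas remain formulas.

For $y\in\TT_{\PP}(x^0)$ we have $\lambda'(y)\in\TT_{\QQ}(\lambda(x^0))$ and $\sigma(\lambda'(y))=y$. Moreover, $\sigma$ maps $\TT_{\QQ}(\lambda(x^0))$ into $\TT_{\PP}(x^0)$. Hence $\lambda'$ is a lifting of $\TT_{\PP}(x^0)$ into an extension of size at most $m$, and the two propositions give the following.

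\begin{theorem}\label{thm:general}
Let the polytope $\PP$ have a local section with $N\ge3$ vertices. If a lifting of $\PP$ into an extension of size $m$ has a program of size at most $S\ge1$ and depth $r$, then $4mS^{2r}\ge N$. If the program is a formula, then $4mS^9\ge N$.
\end{theorem}

\section{Path Set Polytopes and Polytopes of Small Cliques}\label{sec:paths}

As in~\cite{KL}, we denote by $\PP^{\le2}(G)$ and $\PP^2(G)$ the convex hulls of the characteristic vectors of the cliques of size at most two and exactly two in a graph $G$. For an acyclic digraph $D$, we denote by $\PP^{s,t}(D)$ the convex hull of the characteristic vectors of the node sets of $s$-$t$-paths.

The three polytopes can be treated together. Let $G$ be bipartite with shores $W^1$ and $W^2$. Obtain $D$ by directing all edges towards $W^2$ and adding all arcs from $s$ to $W^1$ and from $W^2$ to $t$. Then $\PP^{s,t}(D)=\{1\}\times\PP^2(G)\times\{1\}$, and $\PP^2(G)$ is a face of $\PP^{\le2}(G)$. It is thus enough to find a local section of $\PP^2(G)$ with many vertices. By Gale's supply-demand theorem~\cite{Gale}, $\PP^2(G)$ consists of all $x\ge0$ with
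\begin{equation}\label{eq:gale}
 x(W^1)=x(W^2)=1\quad\text{and}\quad x(T)\le x(\mathrm N(T))\text{ for all }T\subseteq W^1,
\end{equation}
where $\mathrm N(T)$ is the set of neighbors of $T$.

A set of nodes of a digraph $H=(V,A)$ is \emph{closed} if no arc leaves it. Given node weights $w_\tau$ that depend affinely on $\tau\in\R$, the \emph{parametric closure problem} asks for the convex piecewise linear function
\[
 F(\tau)=\max\{w_\tau(C)\mid C\subseteq V\text{ closed}\}.
\]
Add to $H$ a node of weight $-\mu$ that is a successor of all nodes. Then add a node of weight $\mu-w_\tau(V)$ that is a predecessor of all other nodes. The new node set $W$ has total weight zero, and all its closed subsets have nonpositive weight if and only if $\mu\ge F(\tau)$.

Let $W^1$ and $W^2$ be copies of $W$, and let $G$ have the edge $\{u^1,v^2\}$ whenever $u=v$ or $(u,v)$ is an arc. Let $x^0$ have all coordinates equal to $1/|W|$. The inequalities in~\eqref{eq:gale} that are tight at $x^0$ are those for which $T$ is a copy of a closed set. If $e(\tau,\mu)$ carries the node weights on $W^1$ and is zero on $W^2$, we therefore have
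\begin{equation}\label{eq:epi}
 e^{-1}\big(\TT_{\PP^2(G)}(x^0)\big)=\{(\tau,\mu)\mid\mu\ge F(\tau)\}.
\end{equation}
This local section has one vertex for each breakpoint of $F$.

Eppstein~\cite{Epp} proved polynomial bounds on the number of breakpoints for several classes of digraphs, and he left open whether it can be superlinear. In fact, a bound of $2^{\Omega(\sqrt n)}$ for $n$ nodes follows from Carstensen's parametric minimum cuts~\cite{Car} by spending one node for each arc. We know of no better bound in the literature.

Like the examples in~\cite{Car,Mul}, ours is a binary counter. It extracts $K$ bits from $\tau$, and bit $i$ is found by subtracting from $\tau$ the contribution of the earlier bits. Done directly, this takes about $K^2$ nodes. We save a factor $\ell$ of order $\log K/\log\log K$ by subtracting $\ell$ bits with a single node, taken from a pool that is shared by the later bits.

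\subsection*{Weighted circuits}

It is convenient to describe $H$ by a \emph{weighted circuit}. This is a Boolean circuit of AND-gates and OR-gates of arbitrary fan-in, in which all inputs and gates carry weights subject to the following rules. AND-gates have nonnegative weights, and OR-gates have nonpositive weights. The absolute weight of each gate is at least the sum of the absolute weights of all other gates that depend on it. The weights of the inputs are arbitrary. The \emph{value} of an input assignment is the total weight of the inputs and gates that evaluate to one. An empty OR evaluates to zero and an empty AND to one.

\begin{proposition}\label{prop:circuit}
Form a digraph on the inputs and gates of a weighted circuit, with arcs from each AND-gate to its arguments and into each OR-gate from its arguments. The maximum weight of a closed set equals the maximum value of an assignment.
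\end{proposition}

\begin{proof}
The inputs and gates that evaluate to one form a closed set. Conversely, take any closed set and read off an assignment from the inputs it contains. Consider the first gate, in a topological order, whose membership differs from its evaluation. By closedness, it is an AND-gate that is wrongly missing or an OR-gate that is wrongly present. Correct it, and reevaluate in order all gates that depend on it. The set stays closed, and by the rules on the weights its weight does not decrease. The first wrong gate now comes later, so repeating this step proves the claim.
\end{proof}

\subsection*{Shifts and good strings}

The sharing of nodes relies on graphs that consist of many induced matchings of linear size, known as Ruzsa--Szemer\'edi graphs. The next proposition adapts the construction of such graphs by Fischer et al.~\cite{FLN} to shifts of the integers.

\begin{proposition}\label{prop:shifts}
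Let $d\ge16$ and $R=(2d)^d$. There are a set $U\subseteq\{0,\dots,R-1\}$ with $|U|=\lceil\exp(d/8)\rceil$ and real numbers $\alpha_u$ for $u\in U$, such that $\alpha_u(u-u')$ has distance at least $1/16$ from $\Z$ for all distinct $u,u'\in U$.
\end{proposition}

\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $\exp(-d/8)$ of $\{0,1\}^d$. Hence we can greedily choose $\lceil\exp(d/8)\rceil$ words with pairwise distances at least $d/4$. Put $M=2d$, and associate with each chosen word $c$ the numbers
\[
 u=\sum_{j=0}^{d-1}c_jM^j\qquad\text{and}\qquad\alpha_u=\sum_{j=0}^{d-1}(2c_j-1)M^{-j-1}.
\]
If $u'$ belongs to another word $c'$, then
\[
 \alpha_u(u-u')=\sum_{j,k}(2c_j-1)(c_k-c'_k)M^{k-j-1}.
\]
The terms with $k>j$ are integers. The terms with $k=j$ add up to the Hamming distance of $c$ and $c'$ divided by $M$, which lies in $[1/8,1/2]$. The terms with $k<j$ add up to at most $d/(M(M-1))\le1/16$ in absolute value.
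\end{proof}

Fix such a set $U$ and put $\ell=\lceil2\log|U|\rceil$. For $u\in U$, color the integers by $\kappa_u(i)=\lfloor16\alpha_ui/\ell\rfloor\bmod16$. By the proposition,
\begin{equation}\label{eq:color}
 \kappa_u\big(i+\ell(u'-u)\big)\ne\kappa_u(i)\qquad\text{for all }i\in\Z,\ u'\in U\setminus\{u\}.
\end{equation}
We also fix a map $\chi:\{0,\dots,2R-1\}\to\{0,1\}^\ell$ that is injective on $a+U$ for each $a\in\{0,\dots,R-1\}$. It can be chosen greedily, because each number shares such a set with fewer than $|U|^2\le2^\ell$ others.

Let $L=R\ell$, and let $K\ge\ell L$ be a multiple of $L$. We divide $\{1,\dots,K\}$ into the \emph{blocks} $B_\beta=\{\beta L+1,\dots,(\beta+1)L\}$, where $0\le\beta<K/L$. Each block is divided into $R$ \emph{digits} of $\ell$ consecutive indices, numbered $a=0,\dots,R-1$.

A string $\xi\in\{0,1\}^K$ is \emph{good} if for every block there are pairwise distinct numbers $q_a\in a+U$ such that $\xi$ equals $\chi(q_a)$ on digit $a$. By the choice of $\chi$, the string determines these numbers.

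Consider the $|U|$-regular bipartite graph on two copies of $\Z/R\Z$ that joins $a$ to $a+U$. Each of its perfect matchings gives a different choice of the numbers $q_a$. By the theorem of Egorychev and Falikman~\cite{Ego,Fal}, it has at least
\[
 R!\,(|U|/R)^R\ \ge\ \big(|U|/\exp(1)\big)^R\ \ge\ |U|^{R/2}\ \ge\ 2^{L/6}
\]
perfect matchings. Thus there are at least $2^{K/6}$ good strings.

\subsection*{Subtracting a block}

The circuit has inputs $x,y\in\{0,1\}^K$. We say that $(x,y)$ \emph{agrees with $\xi$} at the index $i$ if $(x_i,y_i)=(\xi_i,1-\xi_i)$. The weights depend on a small number $\eps\in(0,1/2)$. In expressions $O(\eps^k)$, the implied constant may depend on $d$ and $K$, but not on $\eps$.

Fix a block $B_\beta$, and put
\[
 I_\beta=\{i\in\Z\mid(\beta+2)L<i\le K\},\qquad J=\{j\in\Z\mid(2\beta+2)L<j\le2K\},
\]
as well as $\omega=\eps^{(2\beta+2)L+1}$ and $\rho=65K$. For each $q\in\{0,\dots,2R-1\}$ we build a separate group of gates. Let $U_q=\{u\in U\mid0\le q-u<R\}$, and define
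\[
 o_u=\beta L+(q-u)\ell\quad(u\in U_q),\qquad\gamma_q=\sum_{k=1}^{\ell}\chi(q)_k\,\eps^k\le1 .
\]
Thus digit $q-u$ of the block consists of the indices $o_u+1,\dots,o_u+\ell$, and we have $I_\beta+o_u\subseteq J$. For $u\in U_q$, $i\in I_\beta$, $j\in J$, and $c\in\{0,\dots,15\}$, the group contains the following gates.
\begin{itemize}
 \item $\mathsf D_u$ has weight $\rho^3\omega$. It is the AND of the inputs $x_{o_u+k}$ with $\chi(q)_k=1$ and the inputs $y_{o_u+k}$ with $\chi(q)_k=0$.
 \item $\mathsf E_{i,c}$ has weight $-\rho^2\omega$. It is the OR of all $\mathsf D_u$ with $\kappa_u(i)=c$.
 \item $\mathsf A_{i,c}$ has weight $\rho\omega$. It is the AND of $x_i$ and $\mathsf E_{i,c}$.
 \item $\mathsf Z_{j,c}$ has weight $-\gamma_q\eps^j$. It is the OR of all $\mathsf A_{j-o_u,c}$ with $j-o_u\in I_\beta$ and all $\mathsf D_u$ with $\kappa_u(j-o_u)\ne c$, where $u$ ranges over $U_q$.
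\end{itemize}
A group has at most $\rho$ gates, and $\gamma_q\eps^j\le\omega$. Hence the weights obey the rules. Let $g_\beta(x,y)$ be the total weight of the gates in the $2R$ groups that evaluate to one, minus $R\rho\omega\sum_{i\in I_\beta}x_i$. For all inputs we have
\begin{equation}\label{eq:small}
 g_\beta(x,y)=O\big(\eps^{(2\beta+2)L+1}\big).
\end{equation}

\begin{proposition}\label{prop:block}
If $(x,y)$ agrees with a good string $\xi$ on $B_\beta$, then
\[
 g_\beta(x,y)=C-\sum_{i\in I_\beta}\eps^ix_i\sum_{j\in B_\beta}\eps^j\xi_j ,
\]
where $C$ does not depend on the inputs outside $B_\beta$.
\end{proposition}

\begin{proof}
Consider the group of $q$. Since $\chi$ is injective on $(q-u)+U$, the gate $\mathsf D_u$ evaluates to one if and only if $q_{q-u}=q$. If $q$ is not among the numbers $q_a$, all gates of the group thus evaluate to zero.

Otherwise exactly one gate $\mathsf D_u$ evaluates to one, because the $q_a$ are distinct. Then $\mathsf A_{i,c}$ equals $x_i$ for $c=\kappa_u(i)$, and it equals zero for the other colors. Furthermore, $\mathsf Z_{j,c}=1$ for $c\ne\kappa_u(j-o_u)$.

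Now let $c=\kappa_u(j-o_u)$. For $u'\ne u$ we have $j-o_{u'}=j-o_u+\ell(u'-u)$, so the argument $\mathsf A_{j-o_{u'},c}$, if present, is zero by~\eqref{eq:color}. Therefore $\mathsf Z_{j,c}$ equals $x_{j-o_u}$ if $j-o_u\in I_\beta$, and it equals zero otherwise. Up to a constant, the group contributes
\[
 \sum_{i\in I_\beta}x_i\big(\rho\omega-\eps^i\gamma_q\eps^{o_u}\big).
\]
Here $\gamma_q\eps^{o_u}$ is the sum of $\eps^j\xi_j$ over the indices $j$ of digit $q-u$. Each of the $R$ digits occurs for exactly one $q$, and the claim follows.
\end{proof}

\subsection*{The counter}

Let $N_i$ be the set of indices $j<i$ that lie in the block of $i$ or in the preceding block. Every other $j<i$ lies in a block $B_\beta$ with $i\in I_\beta$. Define
\[
 h_\tau(x,y)=\sum_{i=1}^K\eps^ix_i\Big(\tau-\frac{\eps^i}{2}-\sum_{j\in N_i}\eps^j(1-y_j)\Big)+\sum_\beta g_\beta(x,y).
\]
This is the value of a weighted circuit in which only input weights depend on $\tau$. Each product $x_iy_j$ is an AND-gate of weight $\eps^{i+j}$ on which no other gate depends.

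Take a second copy of this circuit on the same inputs. In the copy, exchange $x$ with $y$, exchange AND with OR, and negate all weights. By De Morgan's laws, its value is $h_\tau(\mathbf1-y,\mathbf1-x)$ plus an affine function of $\tau$. We combine the two circuits, adding their input weights, and apply Proposition~\ref{prop:circuit}. The result is a parametric closure problem whose function $F$ has the same breakpoints as
\begin{equation}\label{eq:max}
 \max_{x,y\in\{0,1\}^K}\big(h_\tau(x,y)+h_\tau(\mathbf1-y,\mathbf1-x)\big).
\end{equation}

\begin{proposition}\label{prop:counter}
Let $\eps$ be sufficiently small. For every good string $\xi$, the unique maximizer of~\eqref{eq:max} at $\tau_\xi=\sum_{j=1}^K\eps^j\xi_j$ is $(\xi,\mathbf1-\xi)$.
\end{proposition}

\begin{proof}
Put $\tau=\tau_\xi$. Let $i\in B_\beta$, and suppose that $(x,y)$ agrees with $\xi$ at all indices less than $i$. We apply Proposition~\ref{prop:block} to the blocks before $B_\beta$ and~\eqref{eq:small} to the others. Since $i\le(\beta+1)L$, this gives
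\[
 h_\tau(x,y)=C'+\sum_{k=1}^K\eps^kx_k\Delta_k+O(\eps^{2i+1}),
\]
where $C'$ depends only on $\xi$, $i$, and $\eps$, and
\[
 \Delta_k=\tau-\frac{\eps^k}{2}-\sum_{j\in N_k}\eps^j(1-y_j)-\sum_{\beta'<\beta:\ k\in I_{\beta'}}\ \sum_{j\in B_{\beta'}}\eps^j\xi_j .
\]
We distinguish three ranges of $k$.
\begin{itemize}
 \item For $k<i$, the term $\eps^kx_k\Delta_k$ is determined by $\xi$.
 \item For $i\le k\le(\beta+2)L$, each $\eps^j\xi_j$ with $j<i$ is subtracted exactly once in $\Delta_k$. Hence $\Delta_i=\eps^i(\xi_i-\frac12)+O(\eps^{i+1})$, and $\eps^k\Delta_k=O(\eps^{2i+1})$ for $k>i$.
 \item For $k>(\beta+2)L$, each $\eps^j\xi_j$ with $j\le\beta L$ is subtracted exactly once. Hence $\Delta_k=O(\eps^{\beta L+1})$, and again $\eps^k\Delta_k=O(\eps^{2i+1})$.
\end{itemize}
Thus $h_\tau(x,y)=C''+\eps^{2i}(\xi_i-\frac12)x_i+O(\eps^{2i+1})$, where $C''$ depends only on $\xi$, $i$, and $\eps$. The assignment $(\mathbf1-y,\mathbf1-x)$ also agrees with $\xi$ below $i$. So the objective in~\eqref{eq:max} equals
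\[
 2C''+\eps^{2i}\big(\xi_i-\tfrac12\big)(x_i+1-y_i)+O(\eps^{2i+1}).
\]
This estimate applies to $(\xi,\mathbf1-\xi)$ as well. An assignment that first disagrees with $\xi$ at $i$ is therefore worse than $(\xi,\mathbf1-\xi)$ by at least $\eps^{2i}/2-O(\eps^{2i+1})$, which is positive for small $\eps$.
\end{proof}

It follows that~\eqref{eq:max} is affine near $\tau_\xi$, with slope $2\tau_\xi$. These slopes are pairwise distinct, so $F$ has at least $2^{K/6}-1$ breakpoints. The number of nodes is at most
\[
 2K+2\Big(2KL+\frac KL\cdot2R\rho\Big)\le266\,\frac{K^2}{\ell}.
\]
For large $n$, choose $d=\lfloor\log n/(4\log\log n)\rfloor$. Then $R\le n^{1/4}$, and $\ell$ is of order $\log n/\log\log n$. Let $K$ be the largest multiple of $L$ with $266K^2/\ell\le n$. Then $K=\Theta(\sqrt{n\ell})$, and in particular $K\ge\ell L$. We have proved the following.

\begin{theorem}\label{thm:closure}
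For all large $n$ there is a parametric closure problem on at most $n$ nodes with $2^{\Omega(\sqrt{n\log n/\log\log n})}$ breakpoints.
\end{theorem}

Together with~\eqref{eq:epi} and Theorem~\ref{thm:general}, this yields the bound for liftings.

\begin{theorem}\label{thm:paths}
There is a constant $c>0$ such that for all large $n$ there are a bipartite graph $G$ and an acyclic digraph $D$, each with at most $n$ nodes, with the following property. If a lifting of $\PP^{s,t}(D)$, $\PP^{\le2}(G)$, or $\PP^2(G)$ into an extension of size $m$ has a formula of size at most $S\ge1$, then
\[
 mS^9\ \ge\ 2^{c\sqrt{n\log n/\log\log n}} .
\]
For a program of size at most $S$ and depth $r$, the same bound holds for $mS^{2r}$. In particular, $r=\Omega\big(\sqrt{n/(\log n\log\log n)}\big)$ if $m$ and $S$ are polynomial in $n$.
\end{theorem}

\begin{rem}
The restriction to formulas or to small depth is necessary. For bipartite $G$, a lifting of $\PP^2(G)$ into the extension with one variable per edge is given by a maximum flow whose capacities are affine in $x$. Hertrich and Sering~\cite{HS} showed that a maximum flow can be computed from the capacities with polynomially many affine operations and maxima. Thus this lifting has a program of polynomial size.
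\end{rem}

\section{Orbisacks}\label{sec:orbi}

The \emph{orbisack} $\OO_p$ is the convex hull of those matrices in $\{0,1\}^{p\times2}$ in which the first column is lexicographically at least as large as the second. For $x\in\R^{p\times2}$, put $s_0=0$ and
\begin{equation}\label{eq:rec}
 s_i=\min\{s_{i-1}+x_{i,1},\ s_{i-1}+1-x_{i,2},\ 2s_{i-1}+x_{i,1}-x_{i,2},\ 1\},
\end{equation}
and let $y_i=s_i-s_{i-1}$. We use two facts from~\cite[Section~5]{KL}. The map $\lambda(x)=(x,y)$ is a lifting of $\OO_p$ into an extension $\QQ_p^{x,y}$ of size $8p$. Moreover, a point $x\in[0,1]^{p\times2}$ lies in $\OO_p$ if and only if $y\ge0$.

The recursion~\eqref{eq:rec} is a program of size $4p$ and depth $p$. We first construct local sections with many vertices, and then we rearrange the recursion so as to match the resulting bounds. The scheme of doubling the length for a polynomial gain is known from lower bounds for parametric shortest paths (see~\cite{MS}). There, several nodes per layer keep track of the path. Here only one real number is passed from row to row, so that a different way of combining two instances is needed.

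\subsection*{Sections with many vertices}

Let $\varphi(t)=\min\{t,2t\}$. A \emph{chain of length $q$} is a function $f=f_q$ on the plane, given by
\[
 f_0=a_0,\qquad f_i=\varphi(f_{i-1})+a_i\quad(1\le i\le q)
\]
with affine functions $a_0,\dots,a_q$. Chains are concave and piecewise linear. The chain is \emph{regular} at a point if $f_0,\dots,f_{q-1}$ are all nonzero there, in which case it is affine near that point. Adding an affine function or multiplying by a positive number changes neither the length nor the regular points.

\begin{proposition}\label{prop:embed}
Let $f$ be a chain of length $q\le p-2$. Then $\OO_p$ has a local section with at least as many vertices as $\{z\in\R^2\mid f(z)\ge0\}$.
\end{proposition}

\begin{proof}
Near $x=0$, the second and fourth terms in~\eqref{eq:rec} do not attain the minimum. So $\TT_{\OO_p}(0)$ consists of those $x\ge0$ for which the recursion
\[
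 y_i=x_{i,1}+\min\{0,s_{i-1}-x_{i,2}\},\qquad s_i=s_{i-1}+y_i
\]
produces $y\ge0$. Choose a box that contains all vertices of $\{f\ge0\}$ in its interior, and let $M$ be large. For $0\le i\le q$, let row $i+1$ of $e(z)$ be $(a_i(z)+M,\ iM)$. Let row $q+2$ be $(0,\ (q+1)M)$, and let all further rows be zero.

By induction we find $s_{i+1}=f_i(z)+(i+1)M$ for $0\le i\le q$, and hence $y_{q+2}=\min\{0,f(z)\}$. If $M$ is large enough, then all other $y_i$ and all entries of $e(z)$ are nonnegative throughout the box. Inside the box, the section thus coincides with $\{f\ge0\}$.
\end{proof}

The definition of a chain does not provide for adding two chains. The next proposition gives a substitute, obtained by running one of them backwards.

\begin{proposition}\label{prop:merge}
For chains $f$ and $g$ of lengths $q$ and $q'$ there is a chain $h$ of length $q+q'$ with the following property. If $f$ and $g$ are regular at $z$ and $f(z)+g(z)=0$, then $h$ is regular at $z$, and near $z$ it is a positive multiple of $f+g$.
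\end{proposition}

\begin{proof}
We use induction on $q'$. For $q'=0$, take $h=f+g$. Otherwise write $g=\varphi(\tilde g)+a$, and define the chain $\tilde f=\frac12\varphi(f+a)$ of length $q+1$.

At a point $z$ as in the statement, $f+a=-\varphi(\tilde g)$ is nonzero, and its sign is opposite to that of $\tilde g$. So $\tilde f$ and $\tilde g$ are regular at $z$. If $\tilde g(z)>0$, then $\tilde f+\tilde g=f+g$ near $z$. If $\tilde g(z)<0$, then $\tilde f+\tilde g=\frac12(f+g)$ near $z$. It remains to apply the induction hypothesis to $\tilde f$ and $\tilde g$.
\end{proof}

A \emph{crossing} of two chains is a common zero at which both are regular and have linearly independent gradients.

\begin{proposition}\label{prop:double}
If there are two chains of length $q$ with at least $N$ crossings, then for every integer $B\ge1$ there are two chains of length $2q+B$ with at least $(2B+1)N$ crossings.
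\end{proposition}

\begin{proof}
Consider the functions
\[
 \psi_1(t)=\min_{0\le k\le B}\big(2^kt+2^{-k}\big),\qquad
 \psi_2(t)=\min_{0\le k\le B}\big(2^{k+1/2}t+2^{-k-1/2}\big),
\]
where $k$ is an integer. The line $\alpha t+1/\alpha$ touches $2\sqrt t$ at $t=\alpha^{-2}$ and lies above it elsewhere. Hence $\psi_1-\psi_2$ alternates in sign at the points $2^{-i}$ with $0\le i\le2B+1$. All breakpoints of $\psi_1$ and $\psi_2$ are among these points. Thus there are $2B+1$ numbers $t^\star$ with $\psi_1(t^\star)=\psi_2(t^\star)$ near which both functions are affine, with different slopes.

For either function, let $\psi^{(k)}$ be the minimum of its first $k+1$ lines. Consecutive slopes differ by a factor of two. Therefore $\psi^{(k)}=\varphi(\psi^{(k-1)}-c_k)+c_k$, where $c_k$ is the value at the new breakpoint.

Now let $f$ and $g$ be the given chains, and let $\delta>0$. By the preceding identity, $\delta\psi_j(f/\delta)$ is a chain of length $q+B$. It is regular wherever $f$ is regular and $f/\delta$ is not a breakpoint of $\psi_j$. For $j=1,2$, let $h_j$ be the chain of length $2q+B$ that Proposition~\ref{prop:merge} gives for $\delta\psi_j(f/\delta)$ and $g$.

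Choose disjoint neighborhoods of $N$ crossings of $f$ and $g$, on each of which both chains are regular and $(f,g)$ is an invertible affine map. For small $\delta$, each neighborhood contains for every $t^\star$ a point with
\[
 (f,g)=\big(\delta t^\star,\,-\delta\psi_1(t^\star)\big).
\]
At this point $h_1$ and $h_2$ vanish and are regular. Their gradients are positive multiples of $\psi_j'(t^\star)\nabla f+\nabla g$, and hence they are linearly independent.
\end{proof}

We start with the two coordinate functions, which are chains of length zero with one crossing, and apply Proposition~\ref{prop:double} with $B=2,4,\dots,2^k$. This produces chains $f$ and $g$ of length $k2^k$ with at least $2^{k(k+3)/2}$ crossings.

Each crossing lies in the relative interior of an edge of $\{f\ge0\}$. Along an edge, $g$ is concave and changes its sign at every crossing. So an edge contains at most two crossings, and for $k\ge2$ the set $\{f\ge0\}$ has at least $2^{k^2/2}$ vertices. The largest $k$ with $k2^k\le p-2$ satisfies $k=(1-o(1))\log p$. By Proposition~\ref{prop:embed},
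\begin{equation}\label{eq:lower}
 \OO_p\text{ has a local section with at least }p^{(1/2-o(1))\log p}\text{ vertices.}
\end{equation}

\subsection*{Shorter formulas}

For the upper bounds we use halving, as Gusfield~\cite{Gus} did for parametric shortest paths. Over an interval of $q$ consecutive rows, the recursion~\eqref{eq:rec} acts as a map
\[
 s\mapsto\min\big\{\alpha s+A_\alpha(x)\ \big|\ \alpha\in\{0,1,2,4,\dots,2^q\}\big\}.
\]
For the single row $i$ we have $A_0=1$, $A_1=\min\{x_{i,1},1-x_{i,2}\}$, and $A_2=x_{i,1}-x_{i,2}$. If an interval is split into a first part with coefficients $A'$ and a second part with coefficients $A''$, then
\begin{equation}\label{eq:halve}
 A_\alpha=\min\{\gamma A'_\beta+A''_\gamma\mid\beta\gamma=\alpha\},
\end{equation}
and this minimum has at most $q+3$ arguments. Finally, $s_i=\min_\alpha A_\alpha$ for the interval of the first $i$ rows. These identities lead to the upper bounds in the following theorem.

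\begin{theorem}\label{thm:orbi}
The orbisacks have the following properties.
\begin{enumerate}
 \item The lifting~\eqref{eq:rec} into $\QQ_p^{x,y}$ has a formula of size at most $p^{(1/2+o(1))\log p}$. Conversely, if any lifting of $\OO_p$ into an extension of size $m$ has a formula of size at most $S\ge1$, then $mS^9\ge p^{(1/2-o(1))\log p}$.
 \item The lifting~\eqref{eq:rec} has a program of size $O(p^3)$ and depth at most $\lceil\log p\rceil+2$. Conversely, every program of polynomial size for a lifting of $\OO_p$ into an extension of polynomial size has depth $\Omega(\log p)$.
 \item The largest number of vertices of a planar section of $\OO_p$ is $p^{(1/2+o(1))\log p}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds in the first two parts follow from~\eqref{eq:lower} and Theorem~\ref{thm:general}. The lower bound in the third part follows from~\eqref{eq:lower} on replacing $e$ by $\delta e$ for small $\delta>0$, since $\OO_p$ agrees with $\TT_{\OO_p}(0)$ near the origin.

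For the upper bounds, split each of the $p$ initial intervals recursively into halves. Let $S_k$ be the largest size of the formula obtained from~\eqref{eq:halve} for a coefficient of an interval with at most $2^k$ rows. Then $S_0=2$ and
\[
 S_k\le(2^k+3)(2S_{k-1}+1),
\]
so $S_k\le2^{k^2/2+O(k)}$. Taking $k=\lceil\log p\rceil$ proves the first part, since assembling all $y_i=s_i-s_{i-1}$ costs only a polynomial factor.

If coefficients are reused instead of copied, each $s_i$ needs size $O(p^2)$ and depth at most $\lceil\log p\rceil+2$. This proves the second part.

For the third part, fix a planar section and its arc $\Gamma$. We use the Davenport--Schinzel bound of order two~\cite{SA}: the minimum of $\nu$ continuous functions on an interval, any two of which agree in at most two points, consists of at most $2\nu-1$ pieces.

We claim that each coefficient of an interval with at most $2^k$ rows has at most $b_k$ pieces, where $b_0=3$ and $b_k=4(2^k+3)b_{k-1}$, and that the affine function on each piece bounds the coefficient from above on all of $\Gamma$. This is clear for $k=0$. By induction, every term in~\eqref{eq:halve} is on $\Gamma$ the minimum of at most $2b_{k-1}$ affine functions. So $A_\alpha$ is on $\Gamma$ the minimum of at most $2(2^k+3)b_{k-1}$ affine functions, and the claim follows.

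With $k=\lceil\log p\rceil$, the same argument shows that each $s_i$ has at most $2(p+2)b_k$ pieces. Hence $\lambda\circ e$ has at most $2p(p+2)b_k\le2^{k^2/2+O(k)}$ pieces, and Proposition~\ref{prop:count} completes the proof.
\end{proof}

\section{Conclusions}

The different forms of the liftings in~\cite{KL} reflect properties of the polytopes themselves. For extensions of polynomial size and programs in the sense of Section~\ref{sec:explicit}, orbisacks require formulas of quasi-polynomial size, and this size suffices. Path set polytopes and polytopes of small cliques require, in the worst case, formulas of size $2^{\omega(\sqrt n)}$.

Two questions remain open. First, we do not claim that Theorem~\ref{thm:paths} is tight. The best upper bound we know for the combined size of extension and formula is $2^{O(n)}$, attained by the identity lifting and the descriptions in~\cite{KL}. Second, our bounds require all operations other than minima and maxima to be differentiable where they are evaluated. They do not cover discontinuous case distinctions, or quotients whose denominators vanish somewhere on the polytope, and it would be interesting to know whether such operations allow shorter liftings.

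\end{document}
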